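# Must Advice Cost Robustness? Q-Value Predictions with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich and Moitra showed that a prediction of the optimal $Q$-function can reduce regret in a tabular Markov decision process (MDP). Their guarantee requires the prediction to be optimistic on optimal actions, and any gain is paid for with a worse bound when the prediction is wrong. We show that both restrictions can be removed in $d$-dimensional linear MDPs. Let the advice be any distribution $w$ over predicted $Q$-functions. One algorithm, with no tradeoff parameter, has regret
$$\widetilde O\Big(\sqrt{dK\cdot\min\{d,\ 1+\log(1/w(Q^\star))\}}\Big)$$
over $K$ episodes, up to factors polynomial in the horizon and a lower-order additive term. This is the minimax rate when the advice is useless. It is optimal at every level of advice quality, even for a learner who is told that level.

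We also determine the cost of making an arbitrary algorithm robust. Subject to minimax worst-case regret, an exact prediction of $Q^\star$ gives the dimension-free rate $\sqrt K$, whereas an exact prediction of the optimal policy gives no improvement. As a consequence, model selection among nested linear MDPs is possible at the rate of the smallest correct model.

## 1 Introduction

A learner rarely starts from nothing. It may have a value function trained in a simulator, the solutions of earlier tasks, or a belief that a pretrained model needs only a small correction. We would like it to profit from such advice when the advice is good, and to lose nothing otherwise.

Golowich and Moitra [GM22] studied this problem for MDPs with $S$ states and $A$ actions, given one prediction $\widetilde Q$ of $Q^\star$. They call $\widetilde Q$ a *distillation* if it does not underestimate the optimal action at any state. Its *fooling set* $F$ consists of the entries that are overestimated enough to mislead the learner. Ignoring the horizon and logarithms, their algorithm has regret $\sqrt{|F|K}+\sqrt{\lambda SAK}$ for a distillation and $\sqrt{SAK/\lambda}$ in general, where the user chooses $\lambda<1$. Thus, to beat the minimax rate by some factor with good advice, it must lose that factor with bad advice. Such tradeoffs are unavoidable in multi-armed bandits [Lat15].

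We show that with function approximation this tradeoff can disappear. Checking a value function is then much cheaper than learning one, so the learner can afford to check every hypothesis before relying on it.

### 1.1 Model overview

We consider episodic linear MDPs of dimension $d$ and horizon $H$ [JYWJ20], with arbitrarily many states and actions. The advice may specify both a prediction and the ways in which it is likely to be wrong.

**Definition 1.1 (RL with weighted predictions).** Before the first episode, the learner receives a probability distribution $w$ on a countable set of predictions $\widetilde Q=(\widetilde Q_1,\dots,\widetilde Q_H)$, where $\widetilde Q_h:\mathcal S\times\mathcal A\to\mathbb R$. No relation between $w$ and the MDP is assumed.

The quality of the advice is measured by $\kappa\approx\min\{d,\,1+\log(1/w(Q^\star))\}$. Definition 3.1 gives the exact version, which allows approximation. Here are three examples.

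- **One prediction.** If it is correct, then $\kappa=1$.
- **Transfer from $M$ tasks.** If one of $M$ equally weighted predictions is correct, then $\kappa\le1+\log M$.
- **An unknown number of errors.** Suppose a linear prediction has $m$ wrong coefficients, of any sign and size. Let $w$ choose a random number of coefficients, then their positions, then a point in a fine net of the bounded functions obtained by changing them. Then $\kappa=\widetilde O(m+1)$, although $w$ does not depend on $m$.

We ask: *what regret is possible for a given $\kappa$, and can it be achieved without knowing $\kappa$?*

### 1.2 Overview of results

In this subsection we suppress logarithms, powers of $H$, and an additive $\mathrm{poly}(d,H)$ term. Without advice, the minimax regret is $d\sqrt K$ (see [HZZG23]).

**Theorem 1.1 (Informal version of Theorems 3.1 and 3.4).** *One algorithm has regret $\sqrt{d\kappa K}$ for every advice and every linear MDP. For each $\kappa$ this rate is optimal, even when $\kappa$ is known.*

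Since $\kappa\le d$, the algorithm always meets the minimax rate. With $m$ wrong coefficients its regret is $\sqrt{d(m+1)K}$, and no distillation condition is needed.

One may want regret below $\sqrt{dK}$, for example by simply following the prediction. Our second result gives the price of doing this safely.

**Theorem 1.2 (Informal version of Theorems 3.2 and 3.4).** *For $R\ge d\sqrt K$, any algorithm can be modified to have worst-case regret $R$, while its regret on each instance increases by at most a constant factor plus $d\kappa K/R$. This overhead is optimal.*

The theorem determines the following tradeoffs.

| What correct advice provides | Optimal regret, subject to worst case $R$ | At $R=d\sqrt K$ |
|---|---|---|
| $Q^\star$ | $dK/R$ | $\sqrt K$ |
| An optimal policy, and a list of $e^\kappa$ functions containing $Q^\star$ | $d\kappa K/R$ | $\kappa\sqrt K$ |
| An optimal policy, or a distillation with empty fooling set | $d^2K/R$ | $d\sqrt K$ |

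At $R=d\sqrt{K/\lambda}$ the last row equals $d\sqrt{\lambda K}$. So the shape of the tradeoff in [GM22] is exactly right for distillations. Accurate values for *suboptimal* actions improve it by a factor of $d$.

Theorem 1.2 also applies to model selection. If the MDP is linear in its first $d_\star$ features, then regret $d_\star\sqrt K$ is achievable without knowing $d_\star$ (Corollary 3.3).

**Scope.** Our results are statistical: the algorithms enumerate nets of exponential size. The initial state is fixed or random, whereas [GM22] lets an adversary choose it. We do not improve the tabular bounds of [GM22]. In that case $d=SA$, and $\sqrt{dK}$ is already the minimax rate.

### 1.3 Warm up: linear bandits

Suppose $H=1$ and all remaining actions are $\Delta$-optimal. To halve $\Delta$, we need to estimate all their mean rewards to accuracy about $\Delta$. There is a distribution $\nu$ on these actions for which $\|v\|_\infty\le\sqrt d\,\|v\|_{L^2(\nu)}$ for every linear $v$. It therefore suffices to reach $L^2(\nu)$ error $\sigma\approx\Delta/\sqrt d$.

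Least squares over the $e^\kappa$ heaviest predictions does this with about $\kappa/\sigma^2$ samples. The difficulty is knowing when to stop. With a design that spreads its samples evenly, certifying an error of $\sigma$ takes about $\sqrt d/\sigma^2$ samples. This is the classical obstacle to adaptive confidence sets [Li89].

A bandit learner can instead draw a few actions from $\nu$ and play each many times. Doing so at logarithmically many scales certifies the error with $\widetilde O(1/\sigma^2)$ samples, independently of $d$. We double the guess of $\kappa$ until this check passes. The phase then has regret $\widetilde O(d\kappa/\Delta)$, and the total is $\widetilde O(\sqrt{d\kappa K})$.

In an MDP there is a second difficulty. A predicted $Q$-function does not predict the value of a policy unless the transitions are known, and learning the transitions to accuracy $\Delta$ would consume the entire gain. Sections 4 and 5 explain how we avoid this.

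### 1.4 Related work

**Algorithms with predictions.** The closest work is [GM22]. Value advice has also been studied for competitive ratios along a single trajectory [LLRW23], and policy advice for regret against a given set of policies [ALB13].

**Priors and model selection.** Posterior sampling methods [Zha22, DMZZ21] give bounds that are roughly of the form $\eta dK+\kappa/\eta$. These yield $\sqrt{d\kappa K}$ when $\eta$ is tuned to $\kappa$. For $m$-sparse linear bandits, [APS12] obtain $\sqrt{dmK}$ with known $m$, and [JJC24] obtain $m\sqrt{dK}$ with unknown $m$. Both allow changing action sets, which we do not. General model selection methods square the dimension factor [CDD+21] or have a $K^{2/3}$ rate [LPM+21].

Lower bounds rule out free adaptation for general contextual bandits [MZ21] and for the finite-action rate $\sqrt{d_\star K}$ [ZN22]. They do not exclude the rates proved here. To our knowledge, Theorem 3.1 and Corollary 3.3 are new even for linear bandits with a fixed action set.

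**Techniques.** We use phased elimination with optimal designs [LSW20, WJ22] and fitting by description length [BC91]. The use of a test that is cheaper than learning appears in [FKL19], under conditions on the contexts. Our check follows Levin's work investment strategy (see [Gol14]) and resembles direct fidelity estimation [FL11]. Our evaluation routine adapts OLIVE [JKA+17], and it exploits small nonnegative values as first-order regret bounds do [WCS+22]. The main lower bound uses a soft covering argument in the style of [HV93].

## 2 Preliminaries

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transitions $\mathbb P_h$, and random rewards in $[0,1]$ with means $r_h(x,a)$. Each episode starts at a fixed state $x_1$. A random initial state can be modeled by adding one step. Write $(\mathbb P_hV)(x,a)=\mathbb E_{x'\sim\mathbb P_h(\cdot|x,a)}V(x')$.

The learner knows linear spaces $\mathcal L_1,\dots,\mathcal L_H$ of functions on $\mathcal S\times\mathcal A$, each spanned by $d$ features. The MDP is *linear* if $r_h\in\mathcal L_h$ and $\mathbb P_hV\in\mathcal L_h$ for every $V:\mathcal S\to\mathbb R$. In particular, $Q_h^\star$ lies in $\mathcal L_h$ and takes values in $[0,H]$.

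A policy $\pi$ is a sequence of *rules* $\pi_h:\mathcal S\to\mathcal A$. Let $J(\pi)$ be its expected total reward, and let $J^\star=\max_\pi J(\pi)$. The policy is *$\Delta$-optimal* if $J(\pi)\ge J^\star-\Delta$. A learner that plays $\pi^1,\dots,\pi^K$ has regret $\sum_k(J^\star-J(\pi^k))$.

**Additional notation.** We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Fix $\delta\in(0,1/2)$, and let $\iota=\lceil C\log(2dHK/\delta)\rceil$ for a large absolute constant $C$. The notation $\widetilde O$ hides powers of $\iota$.

Every accuracy parameter below is at least $1/\mathrm{poly}(dHK\iota)$. Hence the logarithms that arise are at most $\iota$, and each sup-norm net that we take in $\mathcal L_h$ has at most $e^{d\iota}$ elements. An event holds *with high probability* if it fails with probability at most $\mathrm{poly}(dHK\iota)e^{-\iota/3}$. We use polynomially many such events, so they hold together with probability at least $1-\delta$.

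## 3 Learning in linear MDPs with predictions: main results

### 3.1 The quality of the advice

**Definition 3.1 (Advice complexity).** For $\epsilon\ge0$, let
$$\kappa(\epsilon)=\min\Big\{dH,\ \ 1+\inf_{\widetilde Q:\ \|\widetilde Q-Q^\star\|_\infty\le\epsilon}\log\frac1{w(\widetilde Q)}\Big\},$$
where the infimum of the empty set is $\infty$.

The function $\kappa$ is nonincreasing and is unknown to the learner. We also set $\Gamma=25000\sqrt{dH^5\iota}$.

### 3.2 Main theorems

**Theorem 3.1.** *For every linear MDP and every advice $w$, with probability at least $1-\delta$, the regret of Algorithm 1 is*
$$\widetilde O\Big(\inf_{\epsilon\ge0}\Big\{\sqrt{dH^5\kappa(\epsilon)K}+\epsilon K\sqrt{dH^5}\Big\}+d^4H^9\Big).$$
*In particular, it is $\widetilde O(dH^3\sqrt K+d^4H^9)$ whatever the advice.*

**Theorem 3.2.** *Given advice $w$, a number $R\ge dH^3\sqrt K$ and any algorithm $\mathcal B$, there is an algorithm with the following guarantees on every linear MDP.*

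1. *With probability at least $1-\delta$, its regret is $\widetilde O(R+d^4H^9)$.*
2. *Suppose $\mathcal B$ has regret at most $B$ on this MDP with probability at least $1-\delta'$. Let $\epsilon_R=R/(2\Gamma K)$. Then with probability at least $1-\delta-\delta'$, the regret is at most*
$$\Big(1+\frac1\iota\Big)B+\widetilde O\Big(\frac{dH^5\kappa(\epsilon_R)K}{R}+d^4H^9\Big).$$

The upper bounds in the table follow by letting $\mathcal B$ play the advised policy, or the greedy policy of the prediction.

**Corollary 3.3 (Model selection).** *Suppose the MDP is linear in the first $d_\star$ of $d$ given features, where $d_\star$ is unknown. There is an algorithm whose regret is $\widetilde O(d_\star H^3\sqrt K+d^4H^9)$ with probability at least $1-\delta$.*

For linear bandits ($H=1$), the term $d^4H^9$ can be dropped from all three statements. The lower bounds already hold in that case. Item 1 below is the argument of [Lat15], included for completeness.

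**Theorem 3.4 (Lower bounds).** *Let $d,K\ge2$. There is an absolute constant $C_1$ for which the following hold.*

1. *For $0<R\le K/64$ there is a $d$-armed bandit with the following property. Every algorithm whose expected regret is at most $R$ on all $d$-armed bandits has expected regret $\Omega(dK/R)$ on this one.*
2. *Let $C_1\log K\le\kappa\le d/C_1$ and $\sqrt{d\kappa K}/400\le R\le K/80$. There are two families $\Theta_0,\Theta_1$ of at most $e^\kappa$ linear bandits each, all with the same actions and the same $d+2$ features, such that:*
   - *one action $a_0$ is uniquely optimal, with the same reward, throughout $\Theta_0$;*
   - *every algorithm has expected regret at least $R$ on a member of $\Theta_1$, or $\Omega(d\kappa K/R)$ on a member of $\Theta_0$.*

Item 2 gives the remaining optimality claims of Section 1.2.

- Take the smallest allowed $R$, and let $w$ be uniform on $\Theta_0\cup\Theta_1$. This gives the bound $\Omega(\sqrt{d\kappa K})$.
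- Take $a_0$ and the list $\Theta_0$ as the advice. This gives the second row of the table.
- Take $\kappa=d/C_1$, and predict the true reward at $a_0$ and zero elsewhere. On $\Theta_0$ this prediction is a distillation with empty fooling set, which gives the third row.

When $\kappa$ or $d$ is $O(\log K)$, item 1 gives the same conclusions up to logarithms.

## 4 Algorithm overview

### 4.1 What a prediction says about a policy

Let $f=(f_1,\dots,f_H)$, where $f_h\in\mathcal L_h$ takes values in $[0,H]$. Set $V_h^f(x)=\max_af_h(x,a)$ and $V_{H+1}^f=0$. Define the *predicted gap*, *predicted loss* and *predicted value* by
$$g_h^f(x,a)=V_h^f(x)-f_h(x,a),\qquad c_f(\pi)=\mathbb E_\pi\sum_{h=1}^Hg_h^f(x_h,a_h),\qquad m_f(\pi)=V_1^f(x_1)-c_f(\pi).$$
The gap $g^f$ is known and nonnegative. The loss $c_f$ depends on the unknown transitions.

**Lemma 4.1.**

1. *$m_{Q^\star}=J$ and $c_{Q^\star}=J^\star-J$.*
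2. *The functions $m_f$ span a space of dimension at most $dH$.*
3. *Both $\|m_f-m_{f'}\|_\infty$ and $\|c_f-c_{f'}\|_\infty$ are at most $2H\|f-f'\|_\infty$.*

*Proof.* Telescoping gives
$$m_f(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[(f_h-\mathbb P_hV_{h+1}^f)(x_h,a_h)\big].\tag{1}$$
For $f=Q^\star$ the integrand is $r_h$, which proves item 1. In general the integrand lies in $\mathcal L_h$. So $m_f$ is the image of an element of $\mathcal L_1\times\dots\times\mathcal L_H$ under a fixed linear map, which proves item 2. Replacing $f$ by $f'$ changes each integrand in (1), and each gap, by at most $2\|f-f'\|_\infty$. This proves item 3. ∎

### 4.2 Algorithm description

The algorithm maintains a set $\mathcal G$ of candidate $Q$-functions and a *product* set $\Pi=\Pi_1\times\dots\times\Pi_H$ of policies. Phase $\ell$ uses the parameters
$$\Delta_\ell=2^{-\ell}H^2,\qquad \alpha_\ell=\frac{\Delta_\ell}{36H},\qquad \xi_\ell=\frac{\alpha_\ell}{84\sqrt{dH\iota}}.$$
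Let $\bar\ell$ be the first index with $\Delta_{\bar\ell}\le1/K$, and let $\epsilon_0=\xi_{\bar\ell}/(4H)$.

**Algorithm 1: PhasedAdvice**

1. Let $\mathcal F_h$ be an $\epsilon_0$-net of the $[0,H]$-valued functions in $\mathcal L_h$, and let $\mathcal F=\prod_h\mathcal F_h$. Move the weight of each prediction to a nearest element of $\mathcal F$. Let $\bar w$ be the average of the resulting distribution and the uniform distribution on $\mathcal F$.
2. Set $\mathcal G=\mathcal F$. Let $\Pi_h$ contain one greedy rule for each element of $\mathcal F_h$.
3. For $\ell=0,\dots,\bar\ell$, with $(\Delta,\alpha,\xi)=(\Delta_\ell,\alpha_\ell,\xi_\ell)$:
   - (a) Run **Evaluate** to get estimates $\hat c_f(\pi)$ for $f\in\mathcal G$ and $\pi\in\Pi$.
   - (b) Choose functions $v_f:\Pi\to\mathbb R$, for $f\in\mathcal G$, that span a space of dimension at most $dH$ and satisfy $\|v_f-(V_1^f(x_1)-\hat c_f)\|_\infty\le\xi$.
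   - (c) Run **FitAndCheck** to get a function $\hat J:\Pi\to\mathbb R$.
   - (d) For $0\le h\le H$, let $\hat J_h(\pi)$ be the maximum of $\hat J$ over the policies in $\Pi$ that share their first $h$ rules with $\pi$. Simultaneously for all $\pi\in\Pi$ and $h\ge1$, delete $\pi_h$ from $\Pi_h$ if $\hat J_{h-1}(\pi)-\hat J_h(\pi)>5\alpha$.
   - (e) Delete $f$ from $\mathcal G$ if $\hat c_f(\pi)>\Delta/2-\xi$ for some remaining $\pi$.
4. Play any remaining policy.

The algorithm halts after $K$ episodes. If some instruction cannot be carried out, it plays an arbitrary policy from then on.

To describe Evaluate, let $\zeta=\xi/(24H\sqrt{d\iota})$, and let $\mathcal N_h$ be a $\zeta$-net of the $[0,H^2]$-valued functions in $\mathcal L_h$. A *guess* for a pair $(f,\pi)\in\mathcal G\times\Pi$ is an element $u\in\prod_h\mathcal N_h$. The function $u_h$ stands for the predicted loss that $\pi$ incurs after step $h$. For each guess define
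$$y_h(x)=(g_{h+1}^f+u_{h+1})(x,\pi_{h+1}(x))\quad(0\le h<H),\qquad y_H=0.$$
The *value* of the guess is $y_0(x_1)$.

**Algorithm 2: Evaluate**

1. Initially, all guesses for all pairs are live.
2. While some pair $(f,\pi)$ has two live guesses whose values differ by more than $\xi/2$:
   - (a) Play $\pi$ for $n=\Theta(dH^3\iota\Delta/\zeta^2)$ episodes.
   - (b) For every guess of every pair, compute the empirical means of $u_h(x_h,a_h)$ and $y_h(x_{h+1})$ over these episodes. Discard the guess if, for some $h\in[H]$, either mean exceeds $3\Delta$ or the two differ by more than $4\zeta$.
3. Let $\hat c_f(\pi)$ be the value of any live guess for $(f,\pi)$.

**Algorithm 3: FitAndCheck**

1. Choose a distribution $\nu$ on $\Pi$ such that $\|v\|_\infty\le\sqrt{dH}\,\|v\|_\nu$ on the span of the $v_f$ (Lemma A.1).
2. For $t=\iota,2\iota,4\iota,\dots$:
   - (a) Let $\mathcal V_t=\{v_f:\ \bar w(f)\ge e^{-t},\ \|v_f\|_\infty\le4H\}$. If it is empty, go to the next $t$.
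   - (b) Draw $\Theta(H^2t/\xi^2)$ policies from $\nu$ and play each once. Let $v\in\mathcal V_t$ be the least squares fit to their total rewards.
   - (c) If **SpotCheck**$(v,\nu,6\xi)$ accepts, return $v$.

**Algorithm 4: SpotCheck$(v,\nu,\sigma)$**

1. For each integer $j\ge0$ with $\tau_j:=2^j\sigma\le2H$:
   - (a) Draw $4^j\iota$ policies from $\nu$, and play each for $\lceil H^2\iota/\tau_j^2\rceil$ episodes.
   - (b) Flag a draw $\pi$ if its average total reward differs from $v(\pi)$ by more than $2\tau_j$.
   - (c) Reject if more than $2\iota$ draws are flagged.
2. Accept.

## 5 Proof overview

The proof has three parts.

First, Evaluate turns the MDP into a linear bandit whose actions are policies (Lemma 6.3). It estimates only the losses $c_f(\pi)$. These are expectations of nonnegative quantities, and they are at most $\Delta$ for the remaining candidates and policies. Their variances are therefore of order $\Delta$. Accuracy $\Delta/\mathrm{poly}(d,H)$ takes $\mathrm{poly}(d,H)/\Delta$ episodes, and each episode costs at most $\Delta$. So learning the transitions contributes only to the additive term.

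This variance bound must hold when data from one policy are used to evaluate another. That is why $\Pi$ is a product: switching from one remaining policy to another during an episode gives a remaining policy.

Second, FitAndCheck carries out the argument of Section 1.3 on this bandit (Lemmas 6.1 and 6.2). The advice affects its running time, but its output is accurate for any advice.

Third, the elimination steps halve $\Delta$ while keeping the product structure and every sufficiently accurate candidate (Lemma 6.4).

## 6 Proofs for a single phase

### 6.1 Fitting and checking

**Lemma 6.1.** *If $\|v\|_\infty\le4H$, then SpotCheck uses $O(H^2\iota^3/\sigma^2)$ episodes. With high probability, it accepts if $\|v-J\|_\nu\le\sigma$, and it rejects if $\|v-J\|_\nu>13\sigma\sqrt\iota$.*

*Proof.* There are at most $\iota$ values of $j$, and each uses $O(H^2\iota^2/\sigma^2)$ episodes.

Let $e=|v-J|$, so that $e\le5H$. By Hoeffding's inequality, with high probability every average at scale $j$ is within $\tau_j$ of its mean. Then every flagged draw has $e>\tau_j$, and every draw with $e>3\tau_j$ is flagged.

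Suppose $\|e\|_\nu\le\sigma$. Markov's inequality gives $\nu(e>\tau_j)\le4^{-j}$, so the expected number of such draws is at most $\iota$. By a Chernoff bound there are at most $2\iota$ of them with high probability, and the test accepts.

If $\nu(e>3\tau_j)>4^{1-j}$ at some scale, then the expected number of such draws exceeds $4\iota$, and the test rejects with high probability. If there is no such scale, we split $e$ into the ranges $[0,3\sigma]$ and $(3\tau_j,6\tau_j]$, which cover $[0,5H]$. This gives
$$\|e\|_\nu^2\le9\sigma^2+\sum_j(6\tau_j)^2\,4^{1-j}\le9\sigma^2+144\iota\sigma^2\le169\iota\sigma^2.\qquad∎$$

**Lemma 6.2.** *Suppose some $f\in\mathcal G$ has $\|v_f-J\|_\infty\le3\xi$. Then with high probability FitAndCheck returns $\hat J$ with $\|\hat J-J\|_\infty\le\alpha$ on $\Pi$, after*
$$\widetilde O\Big(\frac{H^2\,(1+\log(1/\bar w(f)))}{\xi^2}\Big)$$
*episodes.*

*Proof.* By Lemma 6.1, any accepted $v$ has $\|v-J\|_\nu\le78\xi\sqrt\iota$. The choice of $\nu$ then gives
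$$\|v-J\|_\infty\le\sqrt{dH}\,\|v-v_f\|_\nu+3\xi\le\sqrt{dH}\,(78\sqrt\iota+3)\xi+3\xi\le\alpha.$$

It remains to bound the stopping time. Consider the first $t$ with $e^{-t}\le\bar w(f)$. Since $\xi\le H$, we have $v_f\in\mathcal V_t$. Also $|\mathcal V_t|\le e^t$.

Let $\pi\sim\nu$ have observed total reward $Y$. For $v\in\mathcal V_t$ put
$$Z_v=(v(\pi)-Y)^2-(J(\pi)-Y)^2.$$
Then $\mathbb EZ_v=\|v-J\|_\nu^2$ and $|Z_v|\le6H|v(\pi)-J(\pi)|$. Hence $|Z_v|\le30H^2$ and $\operatorname{Var}Z_v\le36H^2\,\mathbb EZ_v$. By Bernstein's inequality and a union bound, with high probability all the empirical means satisfy
$$|\hat Z_v-\mathbb EZ_v|\le\tfrac12\mathbb EZ_v+\tfrac14\xi^2.$$
The least squares fit $v$ minimizes $\hat Z_v$, so
$$\|v-J\|_\nu^2\le3\|v_f-J\|_\nu^2+\xi^2\le28\xi^2\le(6\xi)^2.$$
By Lemma 6.1 it is accepted. Summing the episode counts up to this $t$ proves the lemma. ∎

### 6.2 Estimating the predicted losses

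**Lemma 6.3.** *Suppose $c_f(\pi)\le\Delta$ for all $f\in\mathcal G$ and all $\pi$ in the product set $\Pi$. With high probability, Evaluate uses $\widetilde O(d^3H^6\Delta/\xi^2)$ episodes and returns estimates with $|\hat c_f(\pi)-c_f(\pi)|\le\xi$ for all these pairs.*

*Proof.* For a guess $u$ for $(f,\pi)$, define the *residuals* $e_h=u_h-\mathbb P_hy_h$. They lie in $\mathcal L_h$ and satisfy $\|e_h\|_\infty\le2H^2$. Telescoping gives
$$y_0(x_1)-c_f(\pi)=\sum_{h=1}^H\mathbb E_\pi\,e_h(x_h,a_h).\tag{2}$$

*Concentration.* In each round, the algorithm averages $e^{O(dH\iota)}$ random variables $X$ with values in $[0,2H^2]$. Each has variance at most $2H^2\,\mathbb EX$. By Bernstein's inequality and $\zeta\le\Delta$, with high probability their empirical means satisfy
$$|\hat X-\mathbb EX|\le\zeta\max\Big\{1,\sqrt{\mathbb EX/(4\Delta)}\Big\}\tag{3}$$
in each of the first $dH\iota$ rounds.

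If $\mathbb EX>4\Delta$, then (3) gives $\hat X\ge\frac34\mathbb EX>3\Delta$. So for a guess that survives a round, all the tested expectations are at most $4\Delta$, and each is estimated to within $\zeta$. It follows that
$$|\mathbb E_{\pi'}e_h(x_h,a_h)|\le6\zeta\tag{4}$$
for every live guess, every $h$, and every policy $\pi'$ played in an earlier round.

*An accurate guess stays live.* Fix $(f,\pi)$, and let
$$\bar u_h(x,a)=\mathbb E_\pi\Big[\sum_{i>h}g_i^f(x_i,a_i)\ \Big|\ x_h=x,\ a_h=a\Big].$$
Define $\bar y_h$ from $\bar u$ as for a guess. Then $\bar u_h=\mathbb P_h\bar y_h$ lies in $\mathcal L_h$ and takes values in $[0,H^2]$. Moreover $\bar y_0(x_1)=c_f(\pi)$.

For any $\pi'\in\Pi$, the policy $\pi''=(\pi'_1,\dots,\pi'_h,\pi_{h+1},\dots,\pi_H)$ also belongs to $\Pi$. Since gaps are nonnegative,
$$\mathbb E_{\pi'}\bar u_h(x_h,a_h)=\mathbb E_{\pi'}\bar y_h(x_{h+1})\le c_f(\pi'')\le\Delta.$$
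Round each $\bar u_h$ to the net $\mathcal N_h$. For the resulting guess, both expectations are at most $2\Delta$, and they differ by at most $2\zeta$. By (3), this guess is never discarded. Its value is within $\zeta$ of $c_f(\pi)$. Hence, when the loop ends, every live guess for $(f,\pi)$ has value within $\xi/2+\zeta\le\xi$ of $c_f(\pi)$.

*The number of rounds.* In any round, one of the two disagreeing guesses has value more than $\xi/4$ away from $c_f(\pi)$. By (2), at some step $h$ its residual satisfies
$$|\mathbb E_\pi e_h(x_h,a_h)|>\frac{\xi}{4H}=6\zeta\sqrt{d\iota}.$$
Charge the round to this $h$.

Suppose some $h$ is charged $T=d\iota$ times. By (4), Lemma A.2 applies to the corresponding residuals and state-action distributions, with $\beta=6\zeta$ and $B=2H^2$. It gives $2^\iota\le1+TdB^2/\beta^2$, which contradicts the choice of $\iota$. So there are fewer than $dH\iota$ rounds. Each has $n=O(d^2H^5\iota^2\Delta/\xi^2)$ episodes. ∎

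When $H=1$, the loss $c_f(\pi)=g_1^f(x_1,\pi_1(x_1))$ is known, and Evaluate can be skipped. This is why the additive term vanishes for bandits.

### 6.3 Elimination

In the next lemma we imagine running all phases to completion.

**Lemma 6.4.** *With high probability, the following hold for every phase $\ell$.*

1. *All policies in $\Pi$ at the start of the phase are $\Delta_\ell$-optimal.*
2. *The function $\hat J$ computed in the phase satisfies $|\max\hat J-J^\star|\le\Delta_\ell$.*
3. *The regret incurred in the phase is $\widetilde O\big(d^4H^9+dH^5\kappa(\Delta_\ell/\Gamma)/\Delta_\ell\big)$.*

*Proof.* Choose $f^\circ\in\mathcal F$ within $\epsilon_0$ of $Q^\star$, and let $\pi^\circ$ be its greedy policy from step 2. Every action chosen by $\pi^\circ$ has true gap $g^{Q^\star}$ at most $2\epsilon_0$.

Call $f\in\mathcal F$ *accurate in phase $\ell$* if $2H\|f-Q^\star\|_\infty\le\xi_\ell$. The function $f^\circ$ is accurate in every phase. We prove by induction that, at the start of phase $\ell$:

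- (I1) $\pi^\circ\in\Pi$, and every policy in $\Pi$ is $\Delta_\ell$-optimal;
- (I2) $c_f(\pi)\le\Delta_\ell$ for all $f\in\mathcal G$ and $\pi\in\Pi$;
- (I3) $\mathcal G$ contains every $f$ that is accurate in phase $\ell$.

These hold for $\ell=0$ because $\Delta_0=H^2$. Assume them for phase $\ell$, and drop the subscript.

*Steps (a)–(c).* By (I2), Lemma 6.3 applies. By Lemma 4.1, the functions $m_f$ are then a feasible choice in step (b). Any feasible choice has $\|v_f-m_f\|_\infty\le2\xi$. So every accurate $f$ satisfies $\|v_f-J\|_\infty\le3\xi$, and Lemma 6.2 gives $\|\hat J-J\|_\infty\le\alpha$.

*Step (d).* Let
$$J_h(\pi)=J^\star-\mathbb E_\pi\sum_{i\le h}g_i^{Q^\star}(x_i,a_i).$$
Any policy that shares its first $h$ rules with $\pi$ has value at most $J_h(\pi)$. The one that continues with $\pi^\circ$ lies in $\Pi$ and has value at least $J_h(\pi)-2H\epsilon_0$. Since $2H\epsilon_0\le\alpha$, we get $|\hat J_h(\pi)-J_h(\pi)|\le2\alpha$. The case $h=0$ is item 2.

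It follows that $\hat J_{h-1}(\pi)-\hat J_h(\pi)$ is within $4\alpha$ of $\mathbb E_\pi g_h^{Q^\star}(x_h,a_h)$. If $\pi_h=\pi_h^\circ$, this expectation is at most $2\epsilon_0\le\alpha$, so $\pi_h^\circ$ is not deleted. For a policy whose rules all remain, the expectation is at most $9\alpha$ at every step. Such a policy is therefore $9H\alpha$-optimal, and $9H\alpha=\Delta/4$. This proves (I1) for the next phase.

*Step (e).* Every remaining pair has $c_f(\pi)\le\hat c_f(\pi)+\xi\le\Delta/2$, which is (I2). If $f$ is accurate and $\pi$ remains, Lemma 4.1 gives
$$\hat c_f(\pi)\le c_{Q^\star}(\pi)+2\xi\le\Delta/4+2\xi\le\Delta/2-\xi.$$
So $f$ is kept. A function that is accurate in the next phase is accurate in this one, and (I3) follows.

*The cost of the phase.* We have $\log(1/\bar w(f^\circ))\le\log(2|\mathcal F|)=O(dH\iota)$. Next, suppose a prediction $\widetilde Q$ has error at most $\Delta/\Gamma$, which is at most $\xi/(8H)$. Its weight was moved to some $f\in\mathcal F$ with
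$$\|f-Q^\star\|_\infty\le2\|\widetilde Q-Q^\star\|_\infty+\epsilon_0\le\xi/(2H),\qquad \bar w(f)\ge w(\widetilde Q)/2.$$
Thus some accurate $f$ has $1+\log(1/\bar w(f))=\widetilde O(\kappa(\Delta/\Gamma))$.

Since $1/\xi^2=\widetilde O(dH^3/\Delta^2)$, Lemmas 6.2 and 6.3 bound the number of episodes by
$$\widetilde O\Big(\frac{d^4H^9}{\Delta}+\frac{dH^5\kappa(\Delta/\Gamma)}{\Delta^2}\Big).$$
Every policy played belongs to $\Pi$, so by (I1) each episode costs at most $\Delta$. ∎

## 7 Proofs of main theorems

### 7.1 Upper bounds

*Proof of Theorem 3.1.* Assume the event of Lemma 6.4. Fix $\epsilon\ge0$ and set
$$\Delta^\dagger=\max\Big\{\Gamma\epsilon,\ \sqrt{dH^5\kappa(\epsilon)/K}\Big\}.$$
In a phase with $\Delta_\ell\ge\Delta^\dagger$, we have $\kappa(\Delta_\ell/\Gamma)\le\kappa(\epsilon)$. There are at most $\iota$ phases, so these phases cost $\widetilde O(d^4H^9+dH^5\kappa(\epsilon)/\Delta^\dagger)$ in total. Every other episode costs at most $\Delta^\dagger$. Adding $K\Delta^\dagger$ gives the first bound. The second follows by taking $\epsilon=0$ and using $\kappa(0)\le dH$. ∎

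*Proof of Theorem 3.2.* If $R>HK$, simply run $\mathcal B$. Otherwise run Algorithm 1 through the first phase with $\Delta_\ell\le R/K$. All these phases have $\Delta_\ell\ge R/(2K)$. By Lemma 6.4, their total regret is
$$\widetilde O\big(dH^5\kappa(\epsilon_R)K/R+d^4H^9\big).\tag{5}$$
Since $\kappa\le dH$ and $R^2\ge d^2H^6K$, this is $\widetilde O(R+d^4H^9)$. We also obtain an $(R/K)$-optimal policy $\hat\pi$ and a number $\hat V$ within $R/K$ of $J^\star$.

Now start $\mathcal B$ afresh. After $t$ of its episodes, let $B_t$ be its regret, and let $X_t$ be $t\hat V$ minus the reward it has collected. By Azuma's inequality, with high probability
$$|X_t-B_t|\le R+H\sqrt{K\iota}\le\iota R\qquad\text{for all }t\le K.$$
The first time that $X_t>2\iota R$, switch permanently to $\hat\pi$.

The regret of $\mathcal B$ up to the switch, or up to the end if there is no switch, is at most $3\iota R+H$. The regret after a switch is at most $R$. Together with (5), this proves item 1.

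If the switch happens at time $t$, then $B_t\ge\iota R$, so the later regret is at most $B_t/\iota$. With or without a switch, the regret after the initial phases is thus at most $1+1/\iota$ times the regret of $\mathcal B$. This proves item 2. ∎

*Proof of Corollary 3.3.* Pad the features with zeros so that $d$ is a power of two. Consider the levels $j=1,2,4,\dots,d$, where level $j$ uses the first $j$ features. Use the top-level value of $\iota$ throughout.

Let $w$ choose a uniformly random level, and then a uniformly random element of a $1/(2\Gamma K)$-net of the $[0,H]$-valued $Q$-functions of that level. Here $\Gamma$ is also that of the top level. Let $\mathcal B_{1/2}$ be any algorithm. Define $\mathcal B_j$ by applying Theorem 3.2 at level $j$ to $\mathcal B_{j/2}$, with advice $w$ and $R=jH^3\sqrt K$.

Let $j_\star<2d_\star$ be the first level with $j_\star\ge d_\star$. The MDP is linear at this level and at all higher ones. By item 1 of Theorem 3.2, $\mathcal B_{j_\star}$ has regret $\widetilde O(d_\star H^3\sqrt K+d^4H^9)$, however the lower levels behave.

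At each level $j>j_\star$ we have $\kappa(\epsilon_R)=\widetilde O(d_\star H)$. By item 2, passing to level $j$ multiplies the regret bound by $1+1/\iota$ and adds
$$\widetilde O\Big(\frac{jH^5\cdot d_\star H\cdot K}{jH^3\sqrt K}+d^4H^9\Big)=\widetilde O\big(d_\star H^3\sqrt K+d^4H^9\big).$$
There are at most $\iota$ levels, so the factors multiply to at most $e$. Hence $\mathcal B_d$ has the claimed regret. ∎

### 7.2 Lower bounds

*Proof of Theorem 3.4, item 1.* Let $\Delta=8R/K$ and use Bernoulli rewards. In the base instance, arm 1 has mean $1/2+\Delta$ and all other arms have mean $1/2$. For $i\ge2$, instance $i$ raises the mean of arm $i$ to $1/2+2\Delta$.

Consider the event that arm $i$ is played at least $K/2$ times. The regret guarantee forces its probability to be at most $1/4$ in the base instance and at least $3/4$ in instance $i$. By Pinsker's inequality and the chain rule, arm $i$ is played $\Omega(1/\Delta^2)$ times in expectation in the base instance. Summing over $i$ gives regret $\Omega(d/\Delta)$. ∎

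*Proof of Theorem 3.4, item 2.* Set
$$\Delta=\frac{20R}K\le\frac14,\qquad n=\Big\lfloor\frac{d\kappa}{1000\Delta^2}\Big\rfloor,\qquad M=\lfloor e^\kappa\rfloor,\qquad b=e^{\kappa/4}.$$
For large $C_1$, the hypotheses give $1\le n\le K/2$ and $d\le K$.

*The instances.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, conditioned on the convex set $\{\|\theta\|_1\le d\}$. The unconditioned mean of $\|\theta\|_1$ is $d\sqrt{2/\pi}$, so by Markov's inequality this set has probability at least $1/5$. Let $\Theta_0$ and $\Theta_1$ each consist of $M$ independent draws from $\gamma$.

The action $a_0$ has the deterministic reward $1/2+\Delta/2$. The other actions, which we call *risky*, are the sign vectors of the members of $\Theta_1$. In instance $\theta$, a risky action $a\in\{\pm1\}^d$ has a Bernoulli reward with mean
$$p_\theta(a)=\frac12+\frac\Delta d\langle a,\theta\rangle\in\Big[\frac14,\frac34\Big].$$
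The features are the constant $1$, the indicator of $a_0$, and the $d$ coordinates of $a$, which are set to zero at $a_0$.

By Gaussian concentration, a draw from $\gamma$ has $\|\theta\|_1<3d/4$ with probability at most $5e^{-d/1000}$. For a fixed sign vector $a$, it has $\langle a,\theta\rangle>d/4$ with probability at most $5e^{-d/32}$. Since $\kappa\le d/C_1$, the following both hold with probability at least $0.9$:

- (A) in each instance of $\Theta_1$, some risky action beats $a_0$ by at least $\Delta/4$;
- (B) in each instance of $\Theta_0$, $a_0$ beats every risky action by at least $\Delta/4$.

*Both families resemble $\gamma$.* A *transcript* $\tau$ is a sequence of $n$ sign vectors and $n$ binary rewards. Let $L_\tau(\theta)$ be the likelihood of these rewards, and let $\rho_\tau(\theta)=L_\tau(\theta)/\mathbb E_\gamma L_\tau$. For fixed $\tau$ and $i\in\{0,1\}$, Hoeffding's inequality gives
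$$\frac1M\sum_{\theta\in\Theta_i}\min\{\rho_\tau(\theta),b\}\ \ge\ \mathbb E_\gamma\min\{\rho_\tau,b\}-\frac1{20},\tag{6}$$
except with probability $\exp(-M/(200b^2))$. There are $2^{(d+1)n}$ transcripts, and $\kappa\ge C_1\log K$. We can therefore fix $\Theta_0,\Theta_1$ so that (A) and (B) hold and (6) holds for every $\tau$ and $i$.

Consider any deterministic adaptive strategy for playing $n$ risky actions. It may depend on $\Theta_0$ and $\Theta_1$. Let $P_\gamma,P_0,P_1$ be the laws of its transcript when $\theta$ is drawn from $\gamma$, uniformly from $\Theta_0$, and uniformly from $\Theta_1$. The density of $P_i$ with respect to $P_\gamma$ is the average of $\rho_\tau$ over $\Theta_i$. Since $\mathbb E_\gamma\rho_\tau=1$, inequality (6) gives
$$\mathrm{TV}(P_\gamma,P_i)\le\frac1{20}+\mathbb E_{\tau\sim P_\gamma}\mathbb E_\gamma[\rho_\tau-b]_+\le\frac1{20}+\Pr[\rho_\tau(\theta)>b].\tag{7}$$
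In the last probability, $\theta\sim\gamma$ and $\tau$ is generated in instance $\theta$.

Under this joint law, $I=\mathbb E\log\rho_\tau(\theta)$ is the mutual information between $\theta$ and $\tau$. The negative part of $\log\rho_\tau(\theta)$ has expectation at most $\max_{x>0}x\log(1/x)<1$. By Markov's inequality,
$$\Pr[\rho_\tau(\theta)>b]\le4(I+1)/\kappa.\tag{8}$$

To bound $I$, note that every likelihood is log-concave in $\theta$. Every posterior is therefore a standard Gaussian reweighted by a log-concave function. By Lemma A.3, the posterior variance of $p_\theta(a)$ is at most $\Delta^2/d$ for every sign vector $a$. For $q\in[1/4,3/4]$ we have $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le6(p-q)^2$. The chain rule now gives
$$I\le6n\Delta^2/d\le0.006\,\kappa.$$
For large $C_1$, (7) and (8) yield $\mathrm{TV}(P_\gamma,P_i)\le1/10$. Hence $\mathrm{TV}(P_0,P_1)\le1/5$.

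*Regret.* Fix an algorithm, and let $E$ be the event that it plays at least $n$ risky actions. The action $a_0$ reveals nothing. So, given the algorithm's random seed, $E$ is determined by the transcript of its first $n$ risky plays, padded arbitrarily if there are fewer. Thus the probabilities of $E$ under the two families differ by at most $1/5$.

If $E$ has probability at most $3/5$ under $\Theta_1$, then by (A) the average regret on $\Theta_1$ is at least
$$\frac25\cdot\frac K2\cdot\frac\Delta4=R.$$
Otherwise $E$ has probability at least $2/5$ under $\Theta_0$. By (B), the average regret on $\Theta_0$ is then at least $n\Delta/10=\Omega(d\kappa K/R)$. ∎

## A Miscellaneous lemmas

**Lemma A.1 (Kiefer–Wolfowitz [KW60]).** *For any space of real functions on a finite set, of dimension at most $D$, there is a distribution $\nu$ on that set such that $\|v\|_\infty\le\sqrt D\,\|v\|_\nu$ for every $v$ in the space.*

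The next lemma is a form of the standard elliptical potential argument.

**Lemma A.2.** *Let $e_1,\dots,e_T$ lie in a space of functions on a finite set, of dimension at most $d$, with $\|e_t\|_\infty\le B$. Let $\mu_1,\dots,\mu_T$ be distributions on that set, and let $\beta>0$. Suppose that $|\mathbb E_{\mu_s}e_t|\le\beta$ for all $s<t$, and that $|\mathbb E_{\mu_t}e_t|\ge\beta\sqrt T$ for all $t$. Then $2^T\le(1+TdB^2/\beta^2)^d$.*

*Proof.* We may assume that the dimension is exactly $d$. Take an Auerbach basis $\psi_1,\dots,\psi_d$. This means that $\|\psi_i\|_\infty=1$ and that the coefficients of any function in the space are bounded by its sup norm. Let $\theta_t$ be the coefficient vector of $e_t$, and let $z_t=\mathbb E_{\mu_t}\psi$. Then $\|\theta_t\|_2^2\le dB^2$ and $\|z_t\|_2^2\le d$.

Put $\lambda=\beta^2/(dB^2)$ and $\Sigma_t=\lambda I_d+\sum_{s<t}z_sz_s^\top$. The first hypothesis gives $\theta_t^\top\Sigma_t\theta_t\le T\beta^2$. By the second hypothesis and Cauchy–Schwarz, $z_t^\top\Sigma_t^{-1}z_t\ge1$. So the determinant at least doubles at each step. Bounding the final determinant through its trace gives $2^T\lambda^d\le\det\Sigma_{T+1}\le(\lambda+T)^d$. ∎

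**Lemma A.3 (Brascamp–Lieb [BL76]).** *If $\theta\in\mathbb R^d$ has density proportional to $e^{-\|\theta\|_2^2/2}\psi(\theta)$ with $\psi$ log-concave, then $\operatorname{Var}\langle a,\theta\rangle\le\|a\|_2^2$ for every $a\in\mathbb R^d$.*
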